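# A Short Complexity Proof for Primal-Dual Semidefinite Optimization Algorithms Based on a Kernel Function with Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bai and Roos [10] analyzed a primal-dual interior-point algorithm for semidefinite optimization (SDO) based on the kernel function $t-1+(t^{1-q}-1)/(q-1)$, $q>1$. From a strictly feasible start near the central path, they obtained $O(qn\log\frac n\epsilon)$ iterations for large updates and $O(q^2\sqrt n\log\frac n\epsilon)$ for small updates. We give a short, self-contained proof of these bounds for the same algorithm and parameter choices. The proof compares the eigenvalues of the new iterate with those of the average of its scaled primal and dual parts. This reduces an inner iteration to two scalar estimates. Majorization, exponential convexity, derivatives of matrix functions and Lagrange multipliers are not needed. The bounds hold uniformly in $q>1$, for an interval of step sizes that contains the original default step.

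**Keywords:** semidefinite optimization, interior-point methods, kernel functions, arithmetic-geometric mean inequality, polynomial complexity.

*AMS Subject Classification:* **90C22, 90C51**

## 1 Introduction

In semidefinite optimization one minimizes a linear function of a positive semidefinite matrix subject to linear equations. Primal-dual interior-point methods solve such problems by tracking the central path. In a kernel-based method, a single univariate function supplies both the search direction and the measure of distance to the path.

Peng, Roos and Terlaky [8] developed this approach for self-regular kernel functions. Bai and Roos [2] proposed, for linear optimization (LO), the non-self-regular function

$$\psi(t)=t-1+\frac{t^{1-q}-1}{q-1},\qquad t>0,\quad q>1, \tag{1}$$

and Wang, Bai and Roos [10] carried their algorithm and its bounds over to SDO. Later, the theory of eligible kernel functions [1] was extended to SDO in [4], and a unified treatment of convex quadratic SDO was given in [11].

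The analysis in [10] follows the plan of [1, 8], as do the later treatments known to us. Exponential convexity of $\psi$ and a majorization inequality for singular values bound the new barrier value by the mean of a primal and a dual barrier value. That mean is differentiated twice along noncommuting matrix directions, and a chain of lemmas then produces a step size. In addition, [10] solves two constrained extremal problems, one to bound the gradient of the barrier and one to control the update of the barrier parameter. Eight of its lemmas are quoted from other sources without proof.

We average the two scaled matrices instead of their barrier values. The average is a gradient step on the barrier, so its eigenvalues are explicit. Each eigenvalue of the new iterate is at most the corresponding eigenvalue of the average, and a trace identity gives the total loss in their squares exactly (Lemma 2.1). Feasibility and the decrease of the barrier then follow together (Lemma 5.1). The two extremal problems are replaced by pointwise inequalities for $\psi$.

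Several ingredients are known. The inequality in Lemma 2.1 is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [3]. We include a short proof, for which we claim no originality. Working with the sum and difference of the scaled directions is standard in the analysis of full Newton steps [6, 9]. The lower bound $\rho$ for the current eigenvalues in Lemma 5.1 is the one used in [1, 10]. What we believe to be new is the combination of the Bhatia-Kittaneh inequality with the trace identity to analyze a kernel-based step.

Section 2 contains the matrix lemma and the search direction, and Section 3 states the algorithm. Section 4 collects the estimates for the kernel and barrier functions. The iteration bound, Theorem 5.3, is proved in Section 5, and Section 6 closes with some remarks.

We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices, $E$ for the identity and $\succeq$ for the Löwner order. Further, $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

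## 2 Preliminaries

### 2.1 Matrix functions and an eigenvalue lemma

Let $V=Q^T\mathrm{diag}(\lambda_i(V))\,Q\succ0$, with $Q$ orthogonal. We set

$$\psi'(V)=Q^T\mathrm{diag}\big(\psi'(\lambda_i(V))\big)\,Q,\qquad \Psi(V)=\sum_{i=1}^n\psi(\lambda_i(V)),\qquad \sigma=\|\psi'(V)\|.$$

In the notation of [10], $\sigma=2\delta(V)$.

Besides the spectral theorem, we use the following part of the Courant-Fischer theorem [5]: if $M\in\mathbf S^n$ and $x^TMx\ge c\,x^Tx$ on a subspace of dimension $i$, then $\lambda_i(M)\ge c$.

**Lemma 2.1** *Let $M,N\in\mathbf S^n$ satisfy $M\pm N\succ0$, and let $w_1\ge\dots\ge w_n>0$ be the square roots of the eigenvalues of $(M+N)(M-N)$. Then*

$$w_i\le\lambda_i(M)\quad(i=1,\dots,n),\qquad \sum_{i=1}^n\big(\lambda_i(M)^2-w_i^2\big)=\|N\|^2 .$$

**Proof:** Put $F=M+N$ and $G=M-N$. The product $FG$ is similar to $G^{1/2}FG^{1/2}\succ0$. Hence the $w_i$ are well defined, and $z^TG^{1/2}FG^{1/2}z\ge w_i^2\,z^Tz$ on a subspace of dimension $i$. The corresponding vectors $x=G^{1/2}z$ form a subspace of dimension $i$ on which $x^TFx\ge w_i^2\,x^TG^{-1}x$. On this subspace,

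$$2x^TMx=x^T(F+G)x\ \ge\ x^T(w_i^2G^{-1}+G)x\ \ge\ 2w_i\,x^Tx,$$

because $w_i^2/g+g\ge2w_i$ for every eigenvalue $g$ of $G$. Thus $\lambda_i(M)\ge w_i$. The identity follows from $\sum_iw_i^2=\mathrm{Tr}(FG)=\mathrm{Tr}(M^2)-\mathrm{Tr}(N^2)$. $\square$

### 2.2 The central path

Let $C,A_1,\dots,A_m\in\mathbf S^n$, with the $A_i$ linearly independent, and let $b\in\mathbf R^m$. The primal and dual problems are

$$\begin{aligned}
(P)\quad&\min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\\
(D)\quad&\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.
\end{aligned}$$

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$.

### 2.3 The search direction

Fix a strictly feasible triple and $\mu>0$. The Nesterov-Todd scaling matrix [7] is $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. It satisfies $PSP=X$, so with $D=P^{1/2}$ we may define

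$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD .$$

Since $V^2=D^{-1}XSD/\mu$, we have

$$\lambda_i(V)^2=\lambda_i(XS/\mu),\qquad i=1,\dots,n. \tag{2}$$

With $\bar A_i=DA_iD/\sqrt\mu$, the scaled direction is given by

$$\bar A_i\bullet D_X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V). \tag{3}$$

This system splits $-\psi'(V)$ into a component $D_S$ in the span of the $\bar A_i$ and a component $D_X$ orthogonal to that span. It therefore has a unique solution, and

$$\|D_X-D_S\|=\|D_X+D_S\|=\sigma. \tag{4}$$

A step of size $\alpha$ leads to

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad y_+=y+\alpha\Delta y,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}. \tag{5}$$

By (3), the new triple satisfies the linear equations of $(P)$ and $(D)$. If it is strictly feasible, $V_+$ denotes its scaled matrix for the same $\mu$.

## 3 The primal-dual algorithm

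Figure 1 shows the algorithm of [10]. The matrices $D$ and $V$ and the number $\sigma$ always refer to the current $X$, $S$ and $\mu$. We allow any step size with $\tilde\alpha\le\alpha\le\hat\alpha$, where

$$\tilde\alpha=\frac1{q(1+\sigma)^{1/q}(1+2\sigma)},\qquad \hat\alpha=\frac1{q(1+\sigma)^{1/q}(1+\sigma)}. \tag{6}$$

The left endpoint $\tilde\alpha$ is the default step size of [10, (50)].

---

**Input:** $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$ for $\mu=1$.

**while** $n\mu\ge\epsilon$ **do** (outer iteration)

- $\mu:=(1-\theta)\mu$;
- **while** $\Psi(V)>\tau$ **do** (inner iteration)
  - solve (3) and choose $\alpha\in[\tilde\alpha,\hat\alpha]$;
  - replace $(X,y,S)$ by the triple (5).

---

Figure 1: The algorithm

## 4 Properties of the kernel and barrier functions

### 4.1 Properties of $\psi(t)$

We have $\psi'(t)=1-t^{-q}$ and $\psi''(t)=qt^{-q-1}$. Thus $\psi''$ is positive and decreasing, and $\psi(1)=\psi'(1)=0$. Convexity gives

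$$0\le\psi(t)\le(t-1)\psi'(t),\qquad t>0. \tag{7}$$

Write $\psi(t)=t-1-\ell(t)$, where $\ell(t)=(1-t^{1-q})/(q-1)$. Then $\ell'(t)=t^{-q}$ and $\ell(t)\le t-1$.

**Lemma 4.1** *For all $t,\beta>0$,*

$$\psi(\beta t)=\beta\psi(t)+\psi(\beta)+\beta\psi'(\beta)\,\ell(t),\qquad \ell(t)\le\min\left\{\frac1{q-1},\sqrt{\frac{2\psi(t)}q}\right\}.$$

**Proof:** The two sides of the identity agree at $t=1$, and both have derivative $\beta-\beta^{1-q}t^{-q}$ with respect to $t$. The bound $\ell(t)\le1/(q-1)$ is clear, and $\ell(t)\le0$ for $t\le1$. For $t\ge1$, Bernoulli's inequality gives

$$\psi'(t)=(t^q-1)\,\ell'(t)\ge q(t-1)\,\ell'(t)\ge q\,\ell(t)\ell'(t).$$

Integrating from $1$ yields $\psi(t)\ge\frac q2\ell(t)^2$. $\square$

### 4.2 Properties of $\Psi(V)$

We first show that $\sigma$ is bounded away from zero in every inner iteration.

**Lemma 4.2** *If $V\succ0$ and $\Psi(V)\ge1$, then $\sigma>3/5$.*

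**Proof:** Suppose that $\sigma\le3/5$, and let $t$ be an eigenvalue of $V$. Since $1/t$ lies between $1$ and $t^{-q}$, we have $|1-1/t|\le|\psi'(t)|\le3/5$. Hence $t\le5/2$, and (7) gives

$$\psi(t)\le t\,(1-1/t)\,\psi'(t)\le\tfrac52\,\psi'(t)^2 .$$

Summing over the eigenvalues, $\Psi(V)\le\frac52\sigma^2\le\frac9{10}$, a contradiction. $\square$

An update of $\mu$ divides $V$ by $\sqrt{1-\theta}$. To bound its effect, put

$$\eta=\min\left\{\frac n{q-1},\sqrt{\frac{2n\tau}q}\right\},\qquad L_1=\frac{\theta n+\tau+\eta}{\sqrt{1-\theta}},\qquad L_2=\frac{q\big(\theta\sqrt n+\sqrt{2\tau/q}\,\big)^2}{2(1-\theta)}. \tag{8}$$

**Lemma 4.3** *If $V\succ0$, $\Psi(V)\le\tau$ and $0<\theta<1$, then $\Psi\big(V/\sqrt{1-\theta}\big)\le\min\{L_1,L_2\}$.*

**Proof:** Let $\beta=1/\sqrt{1-\theta}>1$. Then

$$1-\frac1\beta=\frac\theta{1+\sqrt{1-\theta}}\le\min\left\{\theta,\frac{\beta\theta}2\right\},$$

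so (7) gives $\psi(\beta)\le\beta\theta\,\psi'(\beta)$. By Lemma 4.1 and the Cauchy-Schwarz inequality, $\sum_i\ell(\lambda_i(V))\le\eta$. Summing the identity of Lemma 4.1 over the eigenvalues of $V$ therefore yields

$$\Psi(\beta V)\le\beta\tau+\beta\psi'(\beta)(\theta n+\eta).$$

As $\psi'(\beta)\le1$, this is at most $L_1$. Bernoulli's inequality also gives $\psi'(\beta)\le q(1-1/\beta)\le q\beta\theta/2$, whence

$$\Psi(\beta V)\le\frac{q\beta^2}2\left(\frac{2\tau}q+\theta^2n+\theta\sqrt{\frac{2n\tau}q}\right)\le L_2 .\qquad\square$$

## 5 Derivation of the iteration bound

### 5.1 Decrease of $\Psi(V)$ in an inner iteration

**Lemma 5.1** *Let $(X,y,S)$ be strictly feasible and $0<\alpha\le\hat\alpha$. Then the triple (5) is strictly feasible, and*

$$\Psi(V_+)\le\Psi(V)-\tfrac14\alpha\sigma^2 .$$

**Proof:** Put $h=\alpha/2$ and $\rho=(1+\sigma)^{-1/q}$. Then $\psi'(\rho)=-\sigma$ and $\psi''(\rho)=q(1+\sigma)/\rho=1/\hat\alpha\le1/(2h)$. Consequently

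$$\frac\sigma\rho\le\frac1{2h},\qquad\text{and}\qquad \psi'(t)\ge-\sigma,\quad\psi''(t)\le\frac1{2h}\quad\text{for }t\ge\rho. \tag{9}$$

The eigenvalues $v_i=\lambda_i(V)$ satisfy $\psi'(v_i)\ge-\sigma=\psi'(\rho)$, so $v_i\ge\rho$. Define

$$M=V-h\psi'(V),\qquad N=h(D_X-D_S).$$

By (3) and (4),

$$M+N=V+\alpha D_X,\qquad M-N=V+\alpha D_S,\qquad\|N\|=h\sigma .$$

By (9), the function $t-h\psi'(t)$ is increasing on $[\rho,\infty)$. Hence

$$u_i:=\lambda_i(M)=v_i-h\psi'(v_i)\ \ge\ \rho-h\psi'(\rho)=\rho+h\sigma .$$

It follows that $M\pm N\succeq\rho E$, which proves strict feasibility.

By (5), $X_+S_+/\mu$ is similar to $(M+N)(M-N)$. In view of (2), Lemma 2.1 applies with $w_i=\lambda_i(V_+)$ and gives

$$w_i\le u_i,\qquad\sum_{i=1}^n(u_i^2-w_i^2)=h^2\sigma^2. \tag{10}$$

The terms of this sum are nonnegative, so $w_i^2\ge u_i^2-h^2\sigma^2\ge\rho^2$. Thus $v_i$, $u_i$ and $w_i$ all lie in $[\rho,\infty)$, where (9) holds.

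Taylor's theorem at $v_i$ gives

$$\psi(u_i)-\psi(v_i)\le-h\psi'(v_i)^2+\frac1{4h}\,h^2\psi'(v_i)^2=-\frac34h\,\psi'(v_i)^2,$$

and the mean value theorem on $[w_i,u_i]$ gives

$$\psi(w_i)-\psi(u_i)\le\sigma(u_i-w_i)\le\frac\sigma{2\rho}(u_i^2-w_i^2)\le\frac1{4h}(u_i^2-w_i^2).$$

We add these two inequalities and sum over $i$. By (10),

$$\Psi(V_+)-\Psi(V)\le-\tfrac34h\sigma^2+\tfrac14h\sigma^2=-\tfrac14\alpha\sigma^2.\qquad\square$$

**Corollary 5.2** *Every inner iteration preserves strict feasibility and lowers $\Psi(V)$ by at least $1/(40q)$.*

**Proof:** In an inner iteration $\Psi(V)>\tau\ge1$, so $1/\sigma<5/3$ by Lemma 4.2. We apply Lemma 5.1. Since $\alpha\ge\tilde\alpha$ and $(1+\sigma)^{1/q}\le1+\sigma$, the decrease is at least

$$\frac{\tilde\alpha\sigma^2}4\ge\frac1{4q(1+1/\sigma)(2+1/\sigma)}\ge\frac9{352\,q}\ge\frac1{40q}.\qquad\square$$

### 5.2 Iteration bounds

**Theorem 5.3** *Let $q>1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Start the algorithm of Figure 1 at a strictly feasible triple with $\Psi(V)\le\tau$ for $\mu=1$, and use any step sizes in $[\tilde\alpha,\hat\alpha]$. Then it stops at a strictly feasible triple with $n\mu<\epsilon$ and $\Psi(V)\le\tau$, after a total of at most*

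$$40\,q\,\min\{L_1,L_2\}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil \tag{11}$$

*inner iterations, where $L_1$ and $L_2$ are given by (8).*

**Proof:** Each outer iteration begins with $\Psi(V)\le\tau$. After the update of $\mu$, Lemma 4.3 gives $\Psi(V)\le\min\{L_1,L_2\}$. Since $\Psi\ge0$, Corollary 5.2 shows that the inner loop ends within $40q\min\{L_1,L_2\}$ steps. After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-\theta k}$. The last number is at most $\epsilon$ once $k\ge\frac1\theta\log\frac n\epsilon$. $\square$

**Remark 5.4** Let $r=\frac1\theta\log\frac n\epsilon$. The explicit bounds in Sections 5.2 and 5.3 of [10], the second derived for $q\ge2$, are

$$48\,q\,r\cdot\frac{\theta n+\tau+\frac n{q-1}}{\sqrt{1-\theta}}\qquad\text{and}\qquad48\,q\,r\cdot\frac{q\big(\theta\sqrt n+\sqrt{\tau^2/n+2\tau}\,\big)^2}{2(1-\theta)}.$$

The two fractions are at least $L_1$ and $L_2$, respectively. Hence (11) implies both bounds with the number $r$ of outer iterations rounded up. For $r\ge5$ it implies them exactly as printed, because then $40\lceil r\rceil\le48r$.

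The rounding, left implicit in [10], cannot be dropped for all $r$. Indeed, $r\to0$ as $\epsilon\uparrow n$, while a start with $V=E$ and $n\psi(1/\sqrt{1-\theta})>\tau$ still requires an inner iteration.

### 5.3 Complexity of large- and small-update methods

In the following estimates $\epsilon\le n/2$, and $\theta$ is bounded away from $1$. The implied constants do not depend on $q>1$.

For a large-update method, $\theta=\Theta(1)$ and $\tau=O(n)$. Then $\eta\le\sqrt{2n\tau}=O(n)$, so $L_1=O(n)$, and (11) is

$$O\Big(qn\log\frac n\epsilon\Big).$$

For a small-update method, $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$. Then $L_2=O(q)$, and (11) is

$$O\Big(q^2\sqrt n\log\frac n\epsilon\Big).$$

These are the two complexity results of [10]. If one takes $\theta=1/(2\sqrt{qn})$ and $\tau=O(1)$ instead, then $L_2=O(1)$, and (11) becomes $O(q^{3/2}\sqrt n\log\frac n\epsilon)$.

## 6 Conclusions and remarks

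We have derived the iteration bounds of Wang, Bai and Roos from elementary linear algebra and calculus in one variable. The failure of $V$, $D_X$ and $D_S$ to commute is handled entirely by Lemma 2.1.

The proof of Lemma 5.1 makes little use of the formula (1). It applies to any twice differentiable kernel function with positive, nonincreasing $\psi''$, provided that $\rho>0$ solves $\psi'(\rho)=-\sigma$ and the step satisfies $\alpha\psi''(\rho)\le1$ and $\alpha\sigma\le\rho$. An iteration bound for another kernel function would still require its own versions of Lemmas 4.2 and 4.3.
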